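# When granularity buys no power: computational limits of detecting subgroup bias under sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

An observational study can be benchmarked against a randomized trial by comparing average treatment effects (ATEs), or by a granular test that looks for bias in subgroups. We ask how much power granularity can add if the test must be computed efficiently. We consider $n$ patients with binary outcomes and $O(\log n)$ independent uniform categorical covariates, each with about $n^\epsilon$ levels. Subgroups are defined by rules with one condition per covariate, and their prevalence $p$ is a power of $1/2$. Exhaustive search detects a constant excess bias in a subgroup of $n^{2\epsilon}$ patients. Our lower bounds assume that sparse learning parity with noise (LPN), at inverse-polylogarithmic noise, is hard in quasi-polynomial time.

We first show that, for tolerances up to $\mathrm{polylog}(n)/\sqrt n$, the ATE test is exactly optimal among efficient tests. None has asymptotically larger worst-case power than the better of the ATE test and a coin toss. The same holds at every tolerance if the subgroup may be a union of $\mathrm{polylog}(1/p)$ rules. For a single rule and larger tolerances, granularity lowers the detection threshold by at most a $\mathrm{polylog}(1/p)$ factor. A convex test achieves a gain of this form when the subgroup's contribution to the average bias is polynomially above the sampling error.

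## 1 Introduction

Observational studies reach patients whom randomized trials miss, but hidden confounding can distort their conclusions. A common safeguard is to benchmark the study against a trial. The simplest benchmark tests whether the two average treatment effects agree.

De Bartolomeis, Abad, Donhauser and Yang [1] argue that a benchmark needs two properties. *Tolerance* means that a bias below some level $\delta$ is accepted. *Granularity* means that a large bias is flagged even if it affects only a small subgroup. They build a kernel test with both properties and invert it to bound the maximum bias from below. They note that this bound may be far from the truth, suggest that more powerful tests could close the gap, and name dimension as a main obstacle.

There appears to be much room for improvement. Suppose that the bias is $\Delta$ on a subgroup of prevalence $p$ and within tolerance elsewhere. The ATE test needs $p\Delta$ to exceed about $2\delta+n^{-1/2}$. For constant $\Delta$, it therefore misses subgroups of $o(\sqrt n)$ patients even at zero tolerance. Exhaustive search only needs the number of affected patients to be large compared with the description length of the subgroup.

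We show that efficient tests cannot close this gap. We work with binary outcomes and $O(\log n)$ independent uniform covariates with about $n^\epsilon$ levels, and $p$ is a power of $1/2$. All lower bounds rest on the hardness of sparse LPN (Assumption 1). We make three contributions.

- **The exact power of efficient tests.** For a single rule and $\delta\le\mathrm{polylog}(n)/\sqrt n$, no efficient test has worst-case power above that of the ATE test, or above the nominal level where the ATE test is powerless, up to $o(1)$. No constant or logarithmic factor is lost. For unions of $\mathrm{polylog}(1/p)$ rules, this holds at every tolerance (Theorem 1).
- **The value of granularity at larger tolerances.** For a single rule, efficient tests improve the threshold $p\Delta\approx2\delta$ by at most a power of $\log(1/p)$. A convex variant of the test in [1] gains any fixed power, provided that $\sqrt n\,p\Delta$ exceeds a corresponding power of the number of levels (Theorem 2).
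- **A limit for confidence bounds.** If the bias is $\Delta$ on a random rule and zero elsewhere, and $p\Delta\le\mathrm{polylog}(n)/\sqrt n$, then an efficient valid lower bound on the maximum bias cannot certify more than the average bias $p\Delta$ (Corollary 1).

The lower bounds follow from one general result, which identifies bias functions that no efficient procedure can tell from a constant (Theorem 3).

## 2 Problem setting

Fix a level $\alpha\in(0,1)$ and an exponent $\epsilon\in(0,1)$. Other parameters may depend on the trial size $n$, and limits are taken as $n\to\infty$. We write $\mathrm{polylog}(n)$ for $(\log n)^{O(1)}$.

A patient has covariates $X$, a treatment $T\in\{0,1\}$ and a binary outcome, coded as $Y\in\{\pm\frac12\}$. The covariates are uniform on $[q]^d$, where
$$m=\lceil n^\epsilon\rceil,\qquad q=2m,\qquad d=O(\log n).$$
Inner products and norms of functions are taken in $L^2$ of the uniform law.

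**Treatment effect bias.** The trial assigns treatment by a fair coin. The observational study reports the conditional effect $\tau^{\rm os}\equiv0$, and the analyst knows this function exactly. The signal $\psi=2Y(2T-1)\in\{\pm1\}$ then satisfies
$$\mathbb E[\psi\mid X]=\tau^{\rm rct}(X)-\tau^{\rm os}(X)=:b(X).$$
We call $b$ the bias and write $P_b$ for the law of the record $Z=(X,\psi)$. For a number $c$, $P_c$ denotes the law with constant bias $c$. A test $\phi$ sees $n$ independent records, and $P_b^n\phi$ is its rejection probability.

Every $b$ with $|b|\le\frac12$ can arise from hidden confounding alone. In the observational study, let $T$ be a fair coin and let the potential outcomes satisfy
$$\mathbb E[Y(T)\mid X,T]=0,\qquad \mathbb E[Y(1)\mid X,T=0]=b(X),\qquad \mathbb E[Y(0)\mid X,T=1]=-b(X).$$
The observed data then have the same law for all $b$, so more observational data cannot help. A trial in the same population has law $P_b$, with $T$ independent of $Z$. Thus nothing is lost by reducing $(X,T,Y)$ to $Z$. Lower bounds in this model carry over to every model that contains it.

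### 2.1 Null and alternative hypotheses

A *rule* is a product set $G=A_1\times\dots\times A_d$ with $A_i\subseteq[q]$. Rules are the leaves of trees with categorical splits, and they are the sets searched by subset scanning [2]. After one-hot encoding, a rule is both an axis-aligned box and a threshold of an additive score.

Let $0\le\delta<\Delta\le\frac14$. The null hypothesis is that of [1], with constant tolerance and all features selected:
$$H_0:\quad \|b\|_\infty\le\delta .$$
The alternative $H_1^R$ states that there are a sign $s$ and a union $G$ of at most $R$ rules such that
$$\mathbb P(X\in G)\ge p,\qquad s\,b\ge\Delta\ \text{ on } G,\qquad |b|\le\delta\ \text{ off } G .$$
A test is *valid* if $\sup_{b\in H_0}P_b^n\phi\le\alpha+o(1)$. Its worst-case power is
$$\mathrm{Pow}_R(\phi)=\inf_{b\in H_1^R}P_b^n\phi .$$

In a *random rule*, the sets $A_i$ are independent and uniform among the subsets of size $q/2$. Its prevalence is $2^{-d}$.

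### 2.2 Efficient tests

A procedure is *efficient* if it is computed by randomized circuits of size $\exp(\mathrm{polylog}(n))$. It may depend on $p$, $\Delta$ and $\delta$. This covers every polynomial-time method, including kernel tests, forests and neural networks trained for polynomially many steps.

Our hardness assumption concerns noisy parity equations in $m$ unknown signs. An *equation of arity $\ell$* is a tuple $(j_1,\dots,j_\ell,y)$ with independent uniform indices in $[m]$.

- In a *planted* instance, a secret $\sigma\in\{\pm1\}^m$ is drawn uniformly. Each equation has $y=e\,\sigma_{j_1}\cdots\sigma_{j_\ell}$, where the independent sign $e$ equals $-1$ with probability $\eta=(\log m)^{-2}$.
- In a *random* instance, each $y$ is an independent fair sign.

**Assumption 1 (Sparse LPN).** *For every integer $C\ge1$ there is an odd $\ell\ge3$ with the following property. Given $m^C$ equations of arity $\ell$, randomized circuits of size $\exp(\mathrm{polylog}(m))$ accept planted and random instances with probabilities that differ by $o(1)$.*

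Throughout, $\ell$ is the arity given by Assumption 1 for $C=\lceil10/\epsilon\rceil$, and $L=\ell^2$. The constant $L$ depends only on $\epsilon$.

**Discussion of the assumption.** Conjectures of this type go back to Feige [3] and Alekhnovich [4]. To our knowledge, all known attacks take time $\exp(m^{\Omega(1)})$ when $\ell>2C$. Statistical query and sum-of-squares lower bounds support the conjecture [5, 6]. Our noise level makes the assumption stronger than its constant-noise form. Since noise can always be added, it is implied by the corresponding assumption with noise $m^{-\Omega(1)}$, the regime used in cryptography [7, 8].

## 3 Methodology

We first describe three tests and then state the limits of all efficient tests. Proofs are in the appendix.

### 3.1 Three tests

**The ATE test.** The test $\phi_{\rm ATE}$ rejects for large $|\sum_t\psi_t|$. It is randomized at the critical value so that $P_\delta^n\phi_{\rm ATE}=\alpha$. Let $\pi_n(c)=P_c^n\phi_{\rm ATE}$, and define
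$$\bar b=p\Delta-(1-p)\delta,\qquad \pi^\star=\pi_n\big(\max\{\bar b,\delta\}\big).$$
Here $\bar b$ is a lower bound on $s\,\mathbb E b(X)$ under the alternative.

**The scan test.** Let $N_G$ be the number of patients in $G$. The test $\phi_{\rm scan}$ rejects if some union $G$ of at most $R$ rules satisfies
$$\Big|\sum_{t:X_t\in G}\psi_t\Big|>\delta N_G+\sqrt{2N_G\log(2^{dqR+1}/\alpha)} .$$
Direct evaluation takes time exponential in $q$.

**The projection test.** Fix an order $r$. Let $\mathsf P_r$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors $(f(X_t))_{t\le n}$, where $f$ depends on at most $r$ covariates. With $\boldsymbol\psi=(\psi_t)_{t\le n}$, the test $\phi_r$ rejects if
$$\mathbb H:=\min_{g\in[-\delta,\delta]^n}\|\mathsf P_r(\boldsymbol\psi-g)\|_2^2>\frac{(dq)^r}{\alpha}.$$
Minimizing a kernel statistic over the tolerance band is the idea of [1]. Here the minimization is a convex quadratic program, solvable in polynomial time, and it needs no model for $g$.

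**Proposition 1.** *The three tests have level $\alpha$ for every $n$. Moreover, for every $R$:*

1. *If $\bar b\ge\delta$, then $\mathrm{Pow}_R(\phi_{\rm ATE})\ge\pi^\star$. Otherwise $\pi^\star=\alpha$, which a coin toss attains.*
2. *We have $\pi^\star\to1$ if $\sqrt n(p\Delta-2\delta)\to\infty$, and $\pi^\star\to\alpha$ if $\sqrt n\,p\Delta\to0$.*
3. *We have $\mathrm{Pow}_R(\phi_{\rm scan})\to1$ if $np(\Delta-\delta)^2/(dqR)\to\infty$.*

### 3.2 Theoretical guarantees

By Proposition 1, power $\pi^\star$ is available without looking at the covariates. Our main result gives conditions under which an efficient test gains nothing by looking.

**Theorem 1 (Exact optimality of the ATE test).** *Suppose that Assumption 1 holds.*

*(a) Let $p=2^{-d}$ and $\sqrt n\,\min\{\delta,p\Delta\}\le\mathrm{polylog}(n)$. Then every efficient valid test satisfies*
$$\mathrm{Pow}_1(\phi)\le\pi^\star+o(1).$$

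*(b) Let $p=2^{-k}$ with $1\le k=O(\log n)$, and let $\delta\in[0,\Delta)$ be arbitrary. There are $d=O(k)$ and $R=O(k^L)$, depending only on $k$ and $L$, such that in the model with $d$ covariates every efficient valid test satisfies*
$$\mathrm{Pow}_R(\phi)\le\pi^\star+o(1).$$

**The power curve.** Suppose that $p\to0$, $\sqrt n\,p\Delta\to\lambda$ and $\sqrt n\,\delta\to\delta_0$, with both limits finite. By part (a) and the central limit theorem, the best worst-case power of an efficient test converges to
$$\mathbb P\Big(\big|\mathcal N(\max\{\lambda-\delta_0,\delta_0\},1)\big|>t_\alpha\Big),$$
where $t_\alpha$ is the $(1-\alpha)$-quantile of $|\mathcal N(\delta_0,1)|$. If $\Delta$ is constant, $\lambda>0$ and $\epsilon<1/2$, the scan test has power tending to one along the same sequence.

The remaining case is a single rule with a tolerance well above the sampling error. There, granularity can help, but only by logarithms.

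**Theorem 2 (A single rule at any tolerance).** *Let $p=2^{-d}$, so that $d=\log_2(1/p)$.*

*(a) Suppose that Assumption 1 holds. If $2p\Delta\,d^L\le\delta$, then every efficient valid test satisfies $\mathrm{Pow}_1(\phi)\le\alpha+o(1)$.*

*(b) Fix an integer $a\ge1$ and let $r=2a+2$. If $p\to0$, $p\Delta\,d^a\ge\delta$ and $\sqrt n\,p\Delta\ge q^r$, then $\mathrm{Pow}_1(\phi_r)\to1$.*

Part (b) needs no hardness assumption, and its conditions can be met whenever $\epsilon r<1/2$. For small $\epsilon$, it shows that the restriction in Theorem 1(a) cannot simply be dropped. It also shows that $d^L$ in Theorem 2(a) cannot be replaced by a constant.

### 3.3 Bias functions that look constant

Draw $A=(A_1,\dots,A_d)$ as for a random rule. Let $u_i=+1$ on $A_i$ and $u_i=-1$ elsewhere. For $S\subseteq[d]$, define the interaction $\chi_S(x)=\prod_{i\in S}u_i(x_i)$. The indicator of the rule is
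$$\mathbf 1_G=2^{-d}\sum_{S\subseteq[d]}\chi_S .\tag{1}$$

**Theorem 3 (Indistinguishability from a constant).** *Suppose that Assumption 1 holds. Let $b_A=\sum_S\beta_S\chi_S$, where the deterministic coefficients satisfy*
$$\sum_S|\beta_S|\le\frac34,\qquad \xi:=\sum_{1\le|S|<L}|\beta_S|\le\frac{\mathrm{polylog}(n)}{\sqrt n}.$$
*Then every efficient test, valid or not, satisfies*
$$\mathbb E_A\,P^n_{b_A}\phi-P^n_{\beta_\emptyset}\phi\to0 .$$

**Proof idea.** Interactions of order at least $L$ can be simulated from parity equations, so on their own they are invisible. If $\xi=o(n^{-1/2})$, the low-order terms could be discarded in total variation. That argument would lose a power of $\log n$ in Theorem 1(a). At the threshold of the ATE test, the low-order terms are not negligible given $A$, and they cannot be simulated directly.

We treat them in two stages. First, they carry only $\mathrm{polylog}(n)$ nats of information, so a reduction can reproduce their effect by resampling its simulated trial quasi-polynomially often. It follows that no efficient procedure finds a function noticeably correlated with some $u_i$. Second, we reveal the patients one at a time and show that a test sensitive to the low-order terms would produce such a function.

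### 3.4 Consequences for benchmarking

The strategy of [1] discards a study when a lower confidence bound on the maximum bias exceeds a critical value. Call a bound $\hat\delta$ valid if $P_b^n(\hat\delta\le\|b\|_\infty)\ge1-\alpha-o(1)$ uniformly in $b$.

**Corollary 1.** *Suppose that Assumption 1 holds. Let $b=\Delta\mathbf 1_G$ for a random rule $G$ of prevalence $p=2^{-d}$, with $\sqrt n\,p\Delta\le\mathrm{polylog}(n)$. Then every efficient valid bound satisfies $\hat\delta\le p\Delta$ with probability at least $1-\alpha-o(1)$ over $G$ and the data.*

The true maximum is $\Delta$, so the bound is too small by the full factor $1/p$. This remains so when $\sqrt n\,p\Delta$ grows like a power of $\log n$ and the average discrepancy is highly significant.

**Example 1: Zero tolerance.** Take $\alpha=0.05$, $\epsilon=0.01$, $\Delta=1/4$ and $p=4/\sqrt n$, with $n$ a power of four. About $4\sqrt n$ patients have a risk difference that the study misstates by 25 percentage points. Under Assumption 1, the best limiting worst-case power of an efficient test is about $0.17$. The scan test has power tending to one already with $n^{0.02}$ affected patients.

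**Example 2: Fixed tolerance.** Take constants $0<\delta<\Delta$. Under Assumption 1, Theorem 2(a) shows that efficient tests have trivial worst-case power as soon as $p\to0$, however slowly. The scan test still succeeds with $n^{2\epsilon}$ affected patients.

In these settings, passing an efficient granular benchmark does not rule out a critical bias in a small subgroup. Such a conclusion needs further knowledge, for example a short list of candidate subgroups.

## 4 Related work

**Benchmarking with tolerance and granularity.** Hussain et al. [9] give a granular kernel test without tolerance, and [10] gives a tolerant test for average effects. The paper [1] combines both properties and proves consistency against fixed alternatives. Its experiments show clear gains over the ATE test with a handful of features. This is compatible with our results, which concern families of rules too large to enumerate. The statistical cost of tolerance, without computational constraints, is studied in [11, 12].

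**Hardness of finding subgroups.** Auditing a predictor over a class of subgroups is equivalent to weak agnostic learning of that class [13, 14]. Noisy parities yield hardness of agnostic learning [15], and encryption yields hardness for richer classes such as decision trees [16]. These results establish intractability, but they do not give the power of the best efficient test.

The closest quantitative result is due to Diakonikolas et al. [17]. For halfspaces with random label noise, they show that efficient statistical query and low-degree methods need a sample size quadratic in the inverse error. This is the analogue of our $\sqrt n$ threshold for restricted classes of algorithms. Theorem 1(a) covers all efficient tests, by reduction, and identifies the limiting power.

**Exact computational limits.** Reductions in statistics, starting with [18], usually determine rates. Moitra and Wein [19] obtain the exact error trade-off of efficient tests in the spiked Wigner model under a strengthened low-degree conjecture. Nagda and Raghavendra [20] obtain the optimal vanishing advantage for planted clique from the planted clique conjecture. Our result is of the same kind. It derives a full nondegenerate power curve from a coarse assumption about a different problem.

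**Techniques.** Several ingredients are known.

- Expanding a planted constraint into parities is standard [5], and reductions that change the arity of noisy equations appear in [21, 22].
- Hiding a function by removing its low-order part is the idea of approximate resilience [23]. Theorems 1(b) and 2(a) need only these two tools and a Gilbert–Varshamov code.
- For Theorem 3, we also use Yao's hybrid argument [24] and the observation that a correlated guess breaks a planted instance [25]. The resampling step rests on the principle that importance sampling costs the exponential of a divergence [26].

We are not aware of an earlier argument that combines these ideas to remove a non-negligible low-order signal.

## 5 Limitations and future work

The lower bounds are asymptotic and conditional on Assumption 1. They need covariates with polynomially many unordered levels. They do not cover interval rules on independent ordered covariates, or rules on independent binary covariates. They extend to larger models, but we prove that $\pi^\star$ is attained only in the model of Section 2.

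Theorem 2 does not determine the exact power of $\log(1/p)$ that granularity gains. Its two parts also leave open whether any gain is possible when $\sqrt n\,\delta$ is larger than polylogarithmic but smaller than a power of $q$. Finally, we assume that patients are sampled independently from the population. Designs that select or match patients on their covariates may do better, and their exact limits remain open.

## Appendix A: Deferred proofs

### A.1 Proof of Theorem 3

#### Preliminary step: conventions

We may assume that $d\ge L$, by adding covariates that the test ignores. Since $q^d=\exp(O(\log^2n))$, an efficient procedure can store a function on $[q]^d$ as a table. The $2^d=n^{O(1)}$ coefficients can be built into a circuit. We implement random choices with $n$ bits of precision, which changes all probabilities by $o(1)$.

Since $\log m\asymp\log n$, efficient circuits have size $\exp(\mathrm{polylog}(m))$. A distinguisher whose advantage does not vanish as $n\to\infty$ therefore contradicts Assumption 1, after passing to a subsequence with distinct values of $m$.

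We generate $A$ from a secret as follows. Draw $\sigma\in\{\pm1\}^m$ uniformly, and draw independent uniform bijections $\Pi_i:[q]\to[m]\times\{\pm1\}$. Set
$$u_i(x_i)=s\,\sigma_j\qquad\text{when }\Pi_i(x_i)=(j,s).$$
The sets $A_i=\{u_i=1\}$ are independent and uniform among subsets of size $q/2$, as required. Moreover,
$$u_{i'}=u_i\circ\Pi_i^{-1}\circ\Pi_{i'}\qquad\text{for all } i,i'.\tag{2}$$

Write $b=b_A$ and $c=\beta_\emptyset$, and define
$$h_A=\sum_{|S|\ge L}\beta_S\chi_S,\qquad \tilde b=c+h_A .$$
Then $|b|\le\frac34$, $|\tilde b|\le\frac34$ and $|b-\tilde b|\le\xi$.

#### Step 1: simulating the high-order part

Call a deterministic coefficient vector $\beta'$ *admissible* if $\sum_S|\beta'_S|\le\frac34$ and $\beta'_S=0$ whenever $1\le|S|<L$.

**Lemma 1.** *There is an efficient procedure that takes $m^C$ equations, draws $\Pi=(\Pi_i)_{i\le d}$, and outputs up to $n^7$ records, each for a prescribed admissible $\beta'$. Up to total variation $o(1)$:*

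- *On a planted instance, the records are independent given $(\sigma,\Pi)$, with laws $P_{\sum_S\beta'_S\chi_S}$.*
- *On a random instance, the records are independent given $\Pi$, with laws $P_{\beta'_\emptyset}$.*

*Proof.* Split the equations into two halves. From the second half, keep those with $j_1=j_2$ and delete these two indices. Since $\sigma_{j_1}^2=1$, this gives independent equations of arity $\ell-2$ of the same type. Their number is binomial with mean at least $\lfloor n^{10}/2\rfloor/n$. We use at most $dn^7$ equations of each arity, so the supply runs out with probability $o(1)$. We may therefore treat it as unlimited.

To produce a record, choose $S$ with probability $\frac43|\beta'_S|$. With the remaining probability, output a record from $P_0$.

The integers $\ell$ and $\ell-2$ are coprime, so every integer at least $\ell^2$ is a nonnegative integer combination of them. Hence $S$ splits into $B\le d$ blocks of size $\ell$ or $\ell-2$, with $B=0$ if $S=\emptyset$. Take a fresh equation for each block, and use its indices as the values $j_i$ for $i$ in the block. Draw the remaining $j_i\in[m]$ and all signs $s_1,\dots,s_d$ uniformly. With $y_1,\dots,y_B$ the labels of the equations used, set
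$$X_i=\Pi_i^{-1}(j_i,s_i),\qquad z=y_1\cdots y_B\prod_{i\in S}s_i .$$

The vector $X$ is uniform and independent of $S$. Let $\theta=1-2\eta$. On a planted instance, the conditional mean of $z$ given $(X,S,\sigma,\Pi)$ is $\theta^B\chi_S(X)$. On a random instance, its conditional mean given $(X,S,\Pi)$ is $\mathbf 1\{S=\emptyset\}$.

Finally, draw $\psi\in\{\pm1\}$ with mean $\frac34\theta^{-B}\operatorname{sgn}(\beta'_S)\,z$. This is possible for large $n$, because $\theta^B\ge1-2\eta d\to1$. Averaging over $S$ gives the stated laws. ∎

#### Step 2: the low-order part does not help prediction

**Lemma 2.** *Let $h=\sum_S\beta'_S\chi_S$, where $\beta'$ is admissible and $\beta'_\emptyset=0$. Consider an efficient algorithm that receives $\Pi$ and $n$ records from $P_b$, and outputs a list of functions $f:[q]^d\to[-1,1]$. With probability $1-o(1)$, every function in the list satisfies*
$$|\langle f,h\rangle|\le n^{-2}.$$
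*The probability is over $\sigma$, $\Pi$, the records and the coins of the algorithm.*

*Proof.* Let $E$ be the event that some output violates the bound. Suppose that $E$ has probability at least $\rho>0$ along a subsequence. Set
$$V=3n\xi^2\le\mathrm{polylog}(n),\qquad K=4e^V/\rho .$$
Consider the following efficient distinguisher.

1. Use Lemma 1 to generate an $n\times n$ array $(Z_{t,j})$ with the coefficients of $\tilde b$. With the same $\Pi$, generate $n^6$ validation records with the coefficients of $h$.
2. Repeat $\lceil4nK/\rho\rceil$ times: draw $J_1,\dots,J_n$ independently and uniformly from $[n]$, and run the algorithm on $\Pi$ and $(Z_{t,J_t})_{t\le n}$ with fresh coins.
3. Accept if, for some output $f$, the validation average of $f(X)\psi$ exceeds $n^{-2}/2$ in absolute value.

Condition on everything except the validation records. By Hoeffding's inequality, each validation average is within $n^{-2}/2$ of its mean, except with probability $2e^{-n^2/8}$. There are $\exp(\mathrm{polylog}(n))$ outputs, so this holds for all of them with probability $1-o(1)$.

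On a random instance, all the means are zero, and the distinguisher accepts with probability $o(1)$. On a planted instance, the means are $\langle f,h\rangle$. It remains to show that, in the planted case, $E$ occurs in some run with probability bounded away from zero.

Let $\mathbb P$ be the joint law of $\sigma$, $\Pi$, the array, and the indices and coins of one run. Define
$$\omega=\frac{dP_b}{dP_{\tilde b}},\qquad W=\prod_{t=1}^n\omega(Z_{t,J_t}),\qquad d\mathbb P'=W\,d\mathbb P .$$
Under $\mathbb P'$, the pair $(\sigma,\Pi)$ keeps its law, and the selected records are conditionally independent with law $P_b$. Hence $\mathbb P'(E)\ge\rho$.

For every $(\sigma,\Pi)$,
$$\operatorname{Var}_{P_{\tilde b}}(\omega)=\mathbb E_X\frac{(b-\tilde b)^2}{1-\tilde b^2}\le3\xi^2=\frac Vn .$$
Thus $\mathbb EW^2\le e^V$, and
$$\mathbb P'(W>K)\le\mathbb EW^2/K\le\rho/4.\tag{3}$$

Let $\mathcal F$ be generated by $\sigma$, $\Pi$ and the array. On $\mathcal F$, the density of $\mathbb P'$ with respect to $\mathbb P$ is
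$$\mathbb E[W\mid\mathcal F]=\prod_{t=1}^n\Big(\frac1n\sum_{j=1}^n\omega(Z_{t,j})\Big).$$
It has mean one and second moment at most $(1+V/n^2)^n\to1$. So $\mathbb P$ and $\mathbb P'$ agree on $\mathcal F$ up to total variation $o(1)$.

Now let $F=\{\mathbb P(E\mid\mathcal F)\ge\rho/(4K)\}\in\mathcal F$. Then
$$\mathbb P'\big(E\cap\{W\le K\}\cap F^c\big)\le K\,\mathbb P(E\cap F^c)\le\rho/4 .$$
Together with (3), this gives $\mathbb P'(F)\ge\rho/2$, and hence $\mathbb P(F)\ge\rho/2-o(1)$.

The runs are independent given $\mathcal F$. On $F$, at least one of them realizes $E$ with conditional probability at least $1-e^{-n}$. The distinguisher thus has advantage at least $\rho/2-o(1)$, contradicting Assumption 1. ∎

#### Step 3: controlling the effect of one patient

Let $Z_1,\dots,Z_n$ be drawn from $P_b$. Let $M_t(z_1,\dots,z_t)\in[0,1]$ be the probability that $\phi$ rejects when its first $t$ records are $z_1,\dots,z_t$ and the others are drawn from $P_c$. Write $M_t=M_t(Z_1,\dots,Z_t)$. The theorem states that $\mathbb EM_n-M_0\to0$.

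Define $D_t=M_t-M_{t-1}$ and
$$g_t(x)=\tfrac12\Big[M_t\big(Z_1,\dots,Z_{t-1},(x,+1)\big)-M_t\big(Z_1,\dots,Z_{t-1},(x,-1)\big)\Big].$$
Let $\mathcal F_t$ be generated by $\sigma,\Pi,Z_1,\dots,Z_t$. Given $\mathcal F_{t-1}$, the variable $M_t$ equals $\psi_tg_t(X_t)$ plus a function of $X_t$. Its mean would be $M_{t-1}$ if $Z_t$ had law $P_c$. Therefore
$$\mu_t:=\mathbb E[D_t\mid\mathcal F_{t-1}]=\langle g_t,b-c\rangle=\langle g_t,h_A\rangle+\sum_{1\le|S|<L}\beta_S\langle g_t,\chi_S\rangle .\tag{4}$$
Taking the conditional variance given $X_t$ also gives
$$\mathbb E[D_t^2\mid\mathcal F_{t-1}]\ge\mathbb E_X\big[(1-b^2)g_t^2\big]\ge\tfrac13\|g_t\|^2.\tag{5}$$

Let $\gamma=n^{-1/L}$. We claim that, with probability $1-o(1)$, for all $t\le n$,
$$|\mu_t|\le2\xi\sqrt\gamma\,\|g_t\|+5n^{-2}.\tag{6}$$

To prove this, we build an algorithm to which Lemma 2 applies. For each $t$ and $x$, it estimates $g_t(x)$ by an average $\hat g_t(x)\in[-\frac12,\frac12]$ over $n^6$ simulations of $\phi$. This uses only the observed records and the known law $P_c$. By Hoeffding's inequality and a union bound,
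$$\max_t\|\hat g_t-g_t\|_\infty\le n^{-2}\tag{7}$$
with probability $1-o(1)$.

The algorithm outputs every $\hat g_t$. In addition, for every $t$, every coordinate $i$ and every value $x_{-i}$ of the other coordinates, it forms the section $v=\hat g_t(\cdot,x_{-i}):[q]\to\mathbb R$. As $\tau$ ranges over $[0,\infty)$, there are at most $q+1$ distinct functions
$$w_\tau=\operatorname{sgn}(v)\,\mathbf 1\{|v|>\tau\}.$$
For each of them, the algorithm outputs
$$f(x)=\prod_{i'=1}^Lw_\tau\big(\Pi_i^{-1}(\Pi_{i'}(x_{i'}))\big).$$
This algorithm is efficient. By (2) and the independence of the covariates, $\langle f,\chi_{[L]}\rangle=\langle w_\tau,u_i\rangle^L$.

Apply Lemma 2 with $h=h_A$ and with $h=\frac12\chi_{[L]}$. With probability $1-o(1)$, simultaneously for all these functions,
$$|\langle\hat g_t,h_A\rangle|\le n^{-2},\qquad|\langle w_\tau,u_i\rangle|\le(2n^{-2})^{1/L}\le\gamma .$$

Work on this event and on (7). Chebyshev's inequality also gives $|\langle w_\tau,u_i\rangle|\le\|v\|^2/\tau^2$. Since $v=\int_0^\infty w_\tau\,d\tau$,
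$$|\langle v,u_i\rangle|\le\int_0^\infty\min\{\gamma,\|v\|^2/\tau^2\}\,d\tau=2\sqrt\gamma\,\|v\| .$$
For a nonempty $S$, choose $i\in S$ and average this bound over $x_{-i}$. Jensen's inequality gives $|\langle\hat g_t,\chi_S\rangle|\le2\sqrt\gamma\,\|\hat g_t\|$. By (7),
$$|\langle g_t,h_A\rangle|\le2n^{-2},\qquad|\langle g_t,\chi_S\rangle|\le2\sqrt\gamma\,\|g_t\|+3n^{-2}.$$
Substituting into (4) and using $\xi\le1$ proves (6).

#### Step 4: summing over patients

Let $I_t$ be the indicator that (6) holds at all times up to and including $t$. It is $\mathcal F_{t-1}$-measurable and nonincreasing in $t$, and $\mathbb P(I_n=0)\to0$. Define
$$U=\sum_{t=1}^n\mathbb E\big[I_t\|g_t\|^2\big],\qquad\kappa=2\xi\sqrt{n\gamma}.$$
Then $\kappa\le\mathrm{polylog}(n)\,n^{-1/(2L)}\to0$. By (6) and the Cauchy–Schwarz inequality,
$$\sum_{t=1}^n\mathbb E\big[I_t|\mu_t|\big]\le\kappa\sqrt U+5/n.\tag{8}$$

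The stopped value $\bar M=M_0+\sum_tI_tD_t$ equals one of $M_0,\dots,M_n$, so it lies in $[0,1]$. Using (5) and (8),
$$1\ge\mathbb E\bar M^2-M_0^2=\sum_{t=1}^n\mathbb E\big[I_t(D_t^2+2M_{t-1}D_t)\big]\ge\frac U3-2\kappa\sqrt U-\frac{10}n .$$
Hence $U=O(1)$. Since $\bar M=M_n$ when $I_n=1$, a second use of (8) gives
$$|\mathbb EM_n-M_0|\le\mathbb P(I_n=0)+\kappa\sqrt U+5/n\to0 .\qquad∎$$

### A.2 Proof of Proposition 1

**The ATE test.** Let $\Sigma=\sum_t\psi_t$ and $Q_c=\frac12(P_c^n+P_{-c}^n)$. For $0\le c<1$,
$$\frac{dQ_c}{dP_0^n}=(1-c^2)^{n/2}\cosh(\Sigma\operatorname{artanh}c).$$
For $c'>c$, the ratio $dQ_{c'}/dQ_c$ is increasing in $|\Sigma|$, because $y\tanh(y|\Sigma|)$ is nondecreasing in $y\ge0$. So the even function $\pi_n$ is nondecreasing in $|c|$. By the Neyman–Pearson lemma,
$$Q_\delta\phi\le\alpha\quad\Longrightarrow\quad Q_c\phi\le\pi_n(c)\qquad\text{for all } c\in[\delta,1).\tag{9}$$

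Under $P_b$, the signals are independent signs with mean $\mathbb Eb(X)$. Hence $P_b^n\phi_{\rm ATE}=\pi_n(\mathbb Eb(X))$. We have $|\mathbb Eb(X)|\le\delta$ under $H_0$, and $s\,\mathbb Eb(X)\ge\bar b$ under $H_1^R$. This gives the level and part 1.

By Chebyshev's inequality, the critical value is at most $n\delta+O(\sqrt n)$. Since $\bar b\ge p\Delta-\delta$, the first claim of part 2 follows. For the second claim, $c=\max\{\bar b,\delta\}$ lies in $[\delta,\delta+p\Delta]$. The Kullback–Leibler divergence of $P_c^n$ from $P_\delta^n$ is then $O(np^2\Delta^2)\to0$.

**The scan test.** There are at most $2^{dqR}$ candidate sets. Given the covariates, Hoeffding's inequality and a union bound give level $\alpha$.

Under the condition of part 3, we have $np\to\infty$, so the biased subgroup has $N_G\ge np/2$ with probability tending to one. Its signed sum is at least $\Delta N_G-O_{\mathbb P}(\sqrt{N_G})$. This exceeds the threshold with probability tending to one, uniformly over $H_1^R$, because $(\Delta-\delta)\sqrt{np}/\sqrt{dqR}\to\infty$.

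**The projection test.** Under $H_0$, the vector $g=(b(X_t))_t$ is feasible. Given the covariates, $\boldsymbol\psi-g$ has independent centered entries with variance at most one. Thus $\mathbb E\,\mathbb H\le\mathbb E\operatorname{rank}(\mathsf P_r)\le(dq)^r$, and Markov's inequality gives level $\alpha$. ∎

### A.3 Proof of Theorem 1

For a random set $G$ of prevalence $p$, consider the two biases
$$b^\pm=\pm\big((\Delta+\delta)\mathbf 1_G-\delta\big).$$
They have means $\pm\bar b$, and they lie in $H_1^R$ if $G$ is a union of at most $R$ rules.

Suppose that Theorem 3 applies to both. Since an infimum is at most an average,
$$\mathrm{Pow}_R(\phi)\le\tfrac12\big(P^n_{\bar b}\phi+P^n_{-\bar b}\phi\big)+o(1).$$
If $\bar b\le\delta$, then $|\bar b|\le\delta$, and validity bounds the right side by $\alpha+o(1)$. If $\bar b>\delta$, multiply $\phi$ by a factor $1-o(1)$ so that $Q_\delta\phi\le\alpha$, and apply (9). In both cases the bound is $\pi^\star+o(1)$. It remains to choose $G$ and check the conditions of Theorem 3.

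**Part (a).** Let $\Lambda=\mathrm{polylog}(n)$ be a bound on $\sqrt n\min\{\delta,p\Delta\}$. For those $n$ with $\sqrt n\,p\Delta>2\Lambda+\log n$, we must have $\sqrt n\,\delta\le\Lambda$. Then $\sqrt n(p\Delta-2\delta)>\log n$, so $\pi^\star\to1$ along these $n$ and there is nothing to prove.

For the remaining $n$, let $G$ be a random rule. By (1), the absolute coefficients of $b^\pm$ sum to at most $\Delta+2\delta\le\frac34$. There are at most $d^L$ sets with $1\le|S|<L$. Hence
$$\xi\le2p\Delta\,d^L\le\mathrm{polylog}(n)/\sqrt n,$$
and Theorem 3 applies.

**Part (b).** Let $d$ be the least integer with $d\ge\max\{k,2\}$ and $2^{d-k}\ge d^L$. Then $d=O(k)$. By minimality, $R:=2^{d-k}\le2d^L$.

Choose $v_1,\dots,v_d\in\mathbb F_2^{d-k}$ one at a time, so that no $v_i$ is a sum of fewer than $L$ earlier vectors, the empty sum included. This is possible because fewer than $d^L$ vectors are excluded at each step.

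Identify subsets of $[d]$ with vectors in $\mathbb F_2^d$. The sets $S$ with $\sum_{i\in S}v_i=0$ form a subspace of dimension at least $k$. Each of its nonempty members has size greater than $L$. Let $\mathcal C$ be a $k$-dimensional subspace of it, and set
$$G=\{x:\chi_S(x)=1\text{ for all }S\in\mathcal C\}.$$
Exactly $R$ sign patterns of $(u_1,\dots,u_d)$ satisfy these constraints, and each pattern defines a rule. So $G$ is a union of $R$ rules and has prevalence $2^{-k}=p$. Moreover,
$$\mathbf 1_G=p\sum_{S\in\mathcal C}\chi_S .$$
The absolute coefficients of $b^\pm$ again sum to at most $\frac34$, and now $\xi=0$. Theorem 3 applies. ∎

### A.4 Proof of Theorem 2

**Part (a).** The hypothesis and $\delta<\Delta$ force $d\ge2$. So at most $d^L$ subsets of $[d]$ have size below $L$, including the empty set. Let $G$ be a random rule and set
$$b=2p\Delta\sum_{|S|\ge L}\chi_S .$$
By (1),
$$\|b-2\Delta\mathbf 1_G\|_\infty\le2p\Delta\,d^L\le\delta .$$
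Thus $b\ge2\Delta-\delta\ge\Delta$ on $G$ and $|b|\le\delta$ off $G$, so $b\in H_1^1$.

The absolute coefficients of $b$ sum to at most $2\Delta\le\frac12$, and $\beta_\emptyset=\xi=0$. Theorem 3 gives
$$\mathrm{Pow}_1(\phi)\le P_0^n\phi+o(1)\le\alpha+o(1).$$

**Part (b).** Let $b\in H_1^1$ have rule $G=A_1\times\dots\times A_d$. By symmetry, assume that $s=+1$. Write
$$\rho_i=|A_i|/q,\qquad p_G=\prod_i\rho_i\ge p,\qquad\Gamma=4d^a .$$

*Constructing a witness.* For large $d$, we find a linear combination $f$ of functions of at most $r$ covariates such that
$$0\le f\le d^r,\qquad f=1\text{ on }G,\qquad\mathbb Ef(X)\le\frac{p_G}{\Gamma p}.\tag{10}$$
If $p_G\ge\Gamma p$, take $f=1$. If some $\rho_i\le1/\Gamma$, take $f=\mathbf 1\{x_i\in A_i\}$.

In the remaining case,
$$\sum_i\log(1/\rho_i)\ge d\log2-\log\Gamma\ge d/2 .$$
By convexity, $\log(1/\rho)\le2(1-\rho)\log\Gamma$ on $[1/\Gamma,1]$. Let $N(x)$ be the number of indices $i$ with $x_i\notin A_i$. Its mean therefore satisfies
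$$\nu=\sum_i(1-\rho_i)\ge\frac d{4\log\Gamma}\ge1 .$$
Take $f=(1-N/\nu)^r$. This is a polynomial of degree $r$ in functions of single covariates. It satisfies the first two conditions in (10), since $r$ is even and $N=0$ on $G$.

The variable $N$ is a sum of independent Bernoulli variables. Rosenthal's inequality gives $\mathbb E(N-\nu)^r\le C_r(\nu^{r/2}+\nu)$ for a constant $C_r$. As $r/2=a+1$,
$$\mathbb Ef(X)\le2C_r\,\nu^{-(a+1)}\le1/\Gamma$$
for large $d$. This proves (10).

*Bounding the statistic.* We have $b-\delta\ge\Delta\mathbf 1_G-2\delta$ everywhere. By (10) and $\delta\le p\Delta\,d^a$,
$$\mathbb E\big[f(X)(\psi-\delta)\big]\ge p_G\Delta-2\delta\,\mathbb Ef(X)\ge p_G\Delta/2\ge p\Delta/2 .$$
The vector $\mathbf f=(f(X_t))_t$ is nonnegative, lies in the range of $\mathsf P_r$, and has Euclidean norm at most $d^r\sqrt n$. Hence, for every $g\in[-\delta,\delta]^n$,
$$d^r\sqrt n\,\|\mathsf P_r(\boldsymbol\psi-g)\|_2\ge\mathbf f^\top(\boldsymbol\psi-g)\ge\sum_tf(X_t)(\psi_t-\delta).$$
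The summands are independent and bounded by $2d^r$ in absolute value. By Chebyshev's inequality, uniformly over $H_1^1$,
$$\sqrt{\mathbb H}\ge\frac{\sqrt n\,p\Delta}{2d^r}-O_{\mathbb P}(1)\ge\frac{q^r}{2d^r}-O_{\mathbb P}(1).$$
Since $q\ge n^\epsilon$ and $d=O(\log n)$, this exceeds $(dq)^{r/2}/\sqrt\alpha$ with probability tending to one. ∎

### A.5 Proof of Corollary 1

By (1), all coefficients of $\Delta\mathbf 1_G$ equal $p\Delta$. They sum to $\Delta\le\frac34$, and $\xi\le p\Delta\,d^L\le\mathrm{polylog}(n)/\sqrt n$. Apply Theorem 3 to the efficient test $\mathbf 1\{\hat\delta>p\Delta\}$. Its rejection probability is within $o(1)$ of its value under the constant bias $p\Delta$. By validity of $\hat\delta$, that value is at most $\alpha+o(1)$. ∎
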